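\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Leak}{\mathcal{L}}
\newcommand{\rnd}[1]{\lfloor #1\rceil}

\title{How Many Labels Does a Decryption Reveal?\\ The Capacity of Ciphertext Packing in Vertical Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In vertical logistic regression based on additively homomorphic encryption, the label party decrypts a few masked ciphertexts per iteration without knowing what they contain. Hu et al.\ showed that a malicious partner can extract about $\kappa/\iota$ labels from each decryption, where $\kappa$ is the bit length of the modulus and $\iota$ is that of an encoded number. We ask what the best possible yield is. When the encrypted values carry Gaussian noise of size $2^{-\ell}$, we show that it is asymptotically $\kappa\ell/(\iota+\ell)$. The lower bound is an attack that lets the packed numbers overlap; it applies when the label party's partial predictions are small or its features are known. The upper bound holds for the whole training run, against every adaptive adversary that uses only the additive homomorphism, even one that steers the label party's model. Its proof rests on a dimension-free Harnack inequality for Gaussians on lattices. The two bounds give a sharp batch-size threshold for label recovery. They also yield a countermeasure that needs no range proofs and has almost no effect on the model: use a wide encoding and fill its low-order bits with noise.
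\end{abstract}

\section{Introduction}

Vertical federated learning lets organizations that hold different attributes of the same people train a joint model. Its basic example is vertical logistic regression (VLR) \cite{hardy}. Party $A$ holds the labels and $d_A$ features, and Party $B$ holds $d_B$ further features. In each iteration, $A$ encrypts one number for each record of the mini-batch. Using additively homomorphic encryption (HE), $B$ combines these into the $d_B$ coordinates of its gradient, masks them, and has $A$ decrypt them. When the batch size $s$ is much larger than $d_B$, Party $B$ appears to receive too few equations to solve for individual records.

Hu et al.\ \cite{hu} showed that this count is misleading. A Paillier plaintext has $\kappa\approx2048$ bits, whereas an encoded number has $\iota\approx64$. A malicious $B$ can place $\lfloor(\kappa-1)/\iota\rfloor=31$ numbers side by side in one ciphertext, and so recover the labels whenever $s\le31d_B$ and the model is small. They conclude that a larger batch may not be a sufficient defense, and turn to noise calibrated for differential privacy.

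This leaves the power of the adversary undetermined. Their attack spends 64 bits of plaintext on each one-bit label. Can a better choice of coefficients modulo $N$ discard the other 63 bits and collect some two thousand labels at once? More generally:
\begin{quote}
\emph{How many labels can one decryption reveal, and at what batch size do all active attacks stop recovering them?}
\end{quote}
The answer depends on a third quantity. An encrypted number is a label plus a perturbation, which consists of $A$'s partial prediction and any added noise. If the unknown part of the perturbation has size $2^{-\ell}$, then about $\ell$ leading bits are clean and the remaining $\iota-\ell$ are noisy. We show that the adversary can fill every clean bit with a label, but cannot avoid paying for the noisy bits. Our contributions are as follows.
\begin{itemize}
\item We give an attack that extracts about $\kappa\ell/(\iota+\ell)$ labels per decryption (Theorem~\ref{thm:attack}). With $\kappa=2048$, $\iota=64$ and perturbations of size at most $1/16$, it extracts 150 labels where the attack of \cite{hu} extracts 31.
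\item We prove a matching bound on the leakage of the entire training run (Theorem~\ref{thm:main}). The adversary may choose arbitrary coefficients adaptively, reuse old ciphertexts, know $A$'s features and tamper with $A$'s updates. It is restricted only to linear operations on ciphertexts, and some such restriction is necessary.
\item We deduce that, over $e$ epochs and for every feature matrix, label recovery by this adversary has a sharp threshold at
\[
s^*=e\,d_B\,\frac{\kappa\ell}{\iota+\ell}.
\]
The asymptotic regime is specified in Corollary~\ref{cor:threshold}.
\item We propose a countermeasure that takes $\iota$ close to $\kappa$ and adds very little noise. In an example where a 64-bit encoding exposes all $2^{20}$ labels, a 1920-bit encoding leaks less than $0.085$ bits per label, with the same noise and the same number and size of ciphertexts.
\end{itemize}

Section~\ref{sec:prelim} describes the protocol and the threat model. Section~\ref{sec:attack} gives the attack and Section~\ref{sec:bound} the matching privacy analysis. Section~\ref{sec:defense} presents the countermeasure, Section~\ref{sec:numbers} evaluates the bounds at concrete parameters, and Section~\ref{sec:conclusion} concludes.

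\subsection{Related Works}

\paragraph{Label Leakage in VLR.}
Labels can be solved for when the batch is no larger than the adversary's feature dimension \cite{liu,tan,hu}; see \cite{survey} for a survey. Large batches are suggested as a defense against a related attack in \cite{weng}. The packing attack of \cite{hu} is the closest earlier work, and ours contains its packing step as the case of depth one. We know of no earlier upper bound on what packing can extract, other than the plaintext length and the bounds that follow from differential privacy.

\paragraph{Defense Strategies.}
Differential privacy can be obtained by adding noise to the exchanged values \cite{wang,hu}. It protects each record, but needs noise at least comparable to the labels and says nothing useful in our regime $\sigma\ll1$. Range proofs for Paillier ciphertexts and affine operations \cite{xie} rule out oversized coefficients at the price of an additional protocol. Our countermeasure leaves the coefficients unrestricted.

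\paragraph{Linear Sketches and Lattices.}
Price and Woodruff \cite{pw} bound the information in a noisy real linear measurement by the capacity of a Gaussian channel. Gribelyuk et al.\ \cite{lifting} use lattice smoothing to transfer real lower bounds to integer sketches. Their lifting theorem concerns a fixed matrix with polynomially bounded entries and multiplies the number of rows by four. Packing involves exponentially large coefficients, modular reduction and adaptivity, and we seek the exact constant. Our main tool is instead an inequality of Regev and Stephens-Davidowitz \cite{rsd}, which we apply separately to every possible transcript.

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the binary logarithm, $H_2$ for the binary entropy function, $\|\cdot\|$ for the Euclidean norm and $\rnd{\cdot}$ for rounding to the nearest integer, with ties rounded up. The letter $e$ always denotes the number of epochs.

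\subsection{The HE-based Protocol}

There are $n$ records. Party $A$ holds labels $\bm y\in\{\pm1\}^n$ and features $\bm x_i\in\R^{d_A}$ with $\|\bm x_i\|\le1$. Each epoch partitions the records into $m=n/s$ batches, giving batches $\mathcal B_1,\dots,\mathcal B_T$ with $T=em$. The schedule is public and independent of the labels, and we treat it as fixed. Let $\bm X_t$ be the matrix with columns $\bm x_i$, $i\in\mathcal B_t$. The learning rate satisfies $0<\eta\le4$.

\paragraph{Messages.}
We use the protocol of \cite[Algorithm 3]{hu}, with the first-order Taylor approximation of the sigmoid, and make its encoding explicit. Let $\bm\theta_t$ be $A$'s part of the model. In iteration $t$, for each $i\in\mathcal B_t$, Party $A$ computes the \emph{score} $g_{i,t}=\bm\theta_{t-1}^\top\bm x_i$ and the value $\mu_{i,t}=g_{i,t}-2y_i$. It sends an encryption of
\begin{equation}\label{eq:plain}
p_{i,t}=\rnd{S(\mu_{i,t}+z_{i,t})},\qquad S=2^{\iota-3},
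\end{equation}
where $\iota\ge3$ and the $z_{i,t}\sim\mathcal N(0,\sigma^2)$ are independent. Thus the interval $(-4,4)$ occupies $\iota$ bits, and a label contributes $-\Delta y_i$ to the plaintext, where $\Delta=2S$. The plaintext space is $\Z_N$ with $2^{\kappa-1}\le N<2^\kappa$. Party $A$ then decrypts $d_B$ masked ciphertexts for $B$. The case $\sigma=0$ is the protocol without noise.

\paragraph{Updates.}
Party $A$ sets
\begin{equation}\label{eq:update}
\bm\theta_t=\bm\theta_{t-1}-\frac{\eta}{4s}\bm X_t\bm\mu_t+\bm\omega_t .
\end{equation}
Here $\bm\omega_t$ is the contribution of $B$'s scores. It is computed by the same exchange with the roles reversed, in which $A$'s messages involve its features and masks but not its labels. As in \cite{hu}, local arithmetic is taken to be exact. Over the whole run, the numbers of plaintexts, decryptions and decrypted bits are
\[
M=sT=en,\qquad Q=Td_B,\qquad R=Q\kappa .
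\]

\subsection{Threat Model}

\paragraph{Linear Adversaries.}
Party $B$ is malicious and computationally unbounded, and the encryption is ideal. In iteration $t$, it makes $d_B$ adaptive queries. A query is an integer vector $\bm a$ indexed by all plaintexts sent so far, and the answer is $\langle\bm a,\bm p\rangle\bmod N$. Party $B$ then chooses $\bm\omega_t\in\R^{d_A}$ arbitrarily. It sees nothing else that depends on the labels; in particular, any later release of the model must be accounted for separately. We call the adversary \emph{informed} if it knows $A$'s features and $\bm\theta_0$. Our upper bound for the training run holds for informed adversaries.

This is the linear-only idealization of additive HE \cite{bciop}. It also describes an ideal inner-product functionality over $\Z_N$ without range checks. The restriction cannot be replaced by semantic security alone: under fully homomorphic encryption, $B$ could compute signs and pack $\kappa-1$ of them into one plaintext.

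\paragraph{Measure of Leakage.}
Fix the adversary's coins, and let $P_{\bm y}$ be the law of the \emph{transcript} $\tau\in\Z_N^Q$ of answers when the labels are $\bm y$. The \emph{maximal leakage} \cite{iwk} is
\[
\Leak=\log\sum_\tau\max_{\bm y}P_{\bm y}(\tau).
\]
We bound it for every value of the coins. Whatever the prior on $\bm y$, the transcript multiplies the best probability of guessing any function of $\bm y$ by at most $2^{\Leak}$. For $\alpha\le1/2$, a Hamming ball of radius $\alpha n$ has at most $2^{nH_2(\alpha)}$ points. Hence, for uniform labels, any estimate $\hat{\bm y}(\tau)$ satisfies
\begin{equation}\label{eq:guess}
\Pr[\hat{\bm y}\text{ has at most }\alpha n\text{ errors}]\le2^{\Leak-n(1-H_2(\alpha))}.
\end{equation}

\section{An Active Attack with Overlapping Slots}\label{sec:attack}

The attack of \cite{hu} gives each number its own slot, and so recovers the perturbations along with the labels. If only the labels are wanted, several numbers can share a slot, each shifted by a single bit. As in superposition coding, the labels then form the binary digits of one integer, while the perturbations accumulate below it.

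\begin{lemma}\label{lem:pack}
Let $c\ge1$ be an integer, called the depth, and put $u=\lfloor(\kappa-1)/(\iota+c-1)\rfloor$. Consider at most $cu$ plaintexts of the form $p_i=-\Delta y_i+\zeta_i$ with $|\zeta_i|<\Delta/(2^c-1)$. One fixed query determines all their labels.
\end{lemma}

\begin{proof}
After padding with known values, index the plaintexts as $p_{k,a}$ with $0\le k<u$ and $0\le a<c$. Put $w=\iota+c-1$ and query
\[
W=\sum_{k<u}2^{kw}W_k,\qquad W_k=\sum_{a<c}2^ap_{k,a}.
\]
The integer $Y_k=\sum_a2^ay_{k,a}$ is odd, satisfies $|Y_k|\le2^c-1$, and determines its $c$ labels. By assumption $|W_k+\Delta Y_k|<\Delta$. So $Y_k$ is the odd integer nearest to $-W_k/\Delta$, and $|W_k|<2^c\Delta=2^{w-1}$. It follows that $|W|<2^{uw-1}\le N/2$. Therefore $W\bmod N$ determines $W$, and the $W_k$ are its balanced digits in base $2^w$.
\end{proof}

Since the query is masked, $A$ cannot distinguish it from a gradient coordinate. Nor can $A$ tell which iteration its ciphertexts came from. Party $B$ can therefore spend the decryptions of all epochs on the ciphertexts of the first.

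\begin{theorem}\label{thm:attack}
Let $B$ contribute $\bm\omega_t=\bm 0$ throughout, by sending encryptions of zero as its scores. Assume one of the following:
\begin{itemize}
\item[(a)] all scores in the first epoch satisfy $|g_{i,t}|\le\gamma$;
\item[(b)] $B$ is informed, in which case we put $\gamma=0$.
\end{itemize}
Let $\delta\in(0,1)$, and let $c\ge1$ be an integer with $\gamma+\sigma\sqrt{2\ln(2n/\delta)}+1/S\le2^{1-c}$. If
\[
s\le e\,d_B\,c\left\lfloor\frac{\kappa-1}{\iota+c-1}\right\rfloor,
\]
then $B$ recovers all labels with probability at least $1-\delta$, in polynomial time and with non-adaptive queries.
\end{theorem}

\begin{proof}
With probability at least $1-\delta$, all $n$ noise values of the first epoch have magnitude at most $\sigma\sqrt{2\ln(2n/\delta)}$. Assume this event. For $t\le m$, split $\mathcal B_t$ into at most $ed_B$ groups of size at most $cu$. Ask their queries from Lemma~\ref{lem:pack} in iterations $(t-1)e+1,\dots,te$. The ciphertexts are available, because $(t-1)e+1\ge t$.

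In case (a), $p_{i,t}=-\Delta y_i+\zeta_i$ with $|\zeta_i|\le S2^{1-c}=\Delta2^{-c}$, and the lemma applies. In case (b), $B$ decodes the batches in order. From the labels of $\mathcal B_1,\dots,\mathcal B_{t-1}$ it computes $\bm\theta_{t-1}$ by \eqref{eq:update}, and hence the scores of $\mathcal B_t$. By linearity it can convert its answers into those for the plaintexts $p_{i,t}-\rnd{Sg_{i,t}}$. These equal $-\Delta y_i+\zeta_i$ with $|\zeta_i|\le S|z_{i,t}|+1\le\Delta2^{-c}$, and the lemma applies again.
\end{proof}

Case (a) requires no knowledge of $A$'s features. It holds with $\gamma=0$ when $A$ has only the labels, and with small $\gamma$ when the initialization and $\eta m$ are small.

\section{Privacy Analysis for Party $A$}\label{sec:bound}

We now show that the rate of this attack is optimal. We start with a simple case that explains the constant, and then treat adaptive adversaries over the whole run.

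\subsection{One Batch with Uniform Scores}

Suppose there is no added noise, and the scores are unknown to $B$ and uniform on the encoding grid in $[-2^{2-\ell},2^{2-\ell})$. Each encoded score is then uniform on $2^{\iota-\ell}$ consecutive integers.

\begin{proposition}\label{prop:uniform}
Let $1\le\ell\le\iota-1$ be an integer. Let $\bm p=-\Delta\bm y+\bm\zeta$, where $\bm y$ is uniform on $\{\pm1\}^s$ and the $\zeta_i$ are uniform on $2^{\iota-\ell}$ consecutive integers, all independently. For every homomorphism $L:\Z^s\to\Z_N^Q$, the mutual information satisfies
\[
I(\bm y;L(\bm p))\le\frac{\ell}{\iota+\ell-1}\,Q\kappa .
\]
\end{proposition}

\begin{proof}
Let $U_0,U_1,\dots$ be independent and uniform on $\{0,1\}^s$. Put $V_k=\sum_{i<k}2^iU_i$, and let $E_k$ be the entropy of $L(V_k)$. Then
\[
E_{k+1}-E_k=I(U_k;L(V_{k+1})).
\]
We have $L(V_{k+2})=L(U_0)+2L(V'_{k+1})$, where $V'_{k+1}$ is formed from $U_1,\dots,U_{k+1}$. By data processing, the increments $E_{k+1}-E_k$ are nonincreasing.

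Up to a constant shift, $\bm p=V_{\iota-\ell}+2^{\iota-1}U_{\iota-1}$ with $U_{\iota-1}=(\bm 1-\bm y)/2$. Write $I=I(\bm y;L(\bm p))$. Adding an independent variable does not decrease entropy, so $L(\bm p)$ has entropy at most $E_\iota$, and
\[
I\le E_\iota-E_{\iota-\ell}\le\frac{\ell}{\iota-1}(E_\iota-E_1).
\]
Also $I\le E_1$, because $L(\bm p)$ depends on $\bm y$ only through $L(U_{\iota-1})$. Since $E_\iota\le Q\kappa$, we get $I\le\frac{\ell}{\iota-1}(Q\kappa-I)$, which is the claim.
\end{proof}

The proof used two facts. A linear map spends at least as much of its output on each low bit position as on each higher one. Moreover, it can distinguish label vectors only if it distinguishes them when they are placed in the lowest position. For an adaptive adversary the map depends on the answers, and the entropy argument no longer applies. We will prove versions of both facts for each individual transcript.

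\subsection{Gaussians on Lattices}

Let $\varphi_r$ be the density of $\mathcal N(\bm 0,r^2\bm I_M)$. For a full-rank lattice $\Lambda\subseteq\Z^M$, define
\[
K_r^\Lambda(\bm x)=\sum_{\bm v\in\Lambda}\varphi_r(\bm x+\bm v),\qquad h_\Lambda(r)=-\log K_r^\Lambda(\bm 0).
\]
The quantity $h_\Lambda(2^k)$ will play the role of $E_k$. The next lemma follows by integrating a differential inequality of Regev and Stephens-Davidowitz \cite{rsd} along a segment, in the manner of Li and Yau \cite{ly}. Appendix~\ref{app} gives a full proof.

\begin{lemma}[Harnack inequality]\label{lem:harnack}
For $0<r<r'$ and $\bm x,\bm x'\in\R^M$,
\[
\frac{K^\Lambda_r(\bm x)}{K^\Lambda_r(\bm 0)}\le\exp\left(\frac{\|\bm x-\bm x'\|^2}{2(r'^2-r^2)}\right)\frac{K^\Lambda_{r'}(\bm x')}{K^\Lambda_{r'}(\bm 0)} .
\]
\end{lemma}

\begin{lemma}\label{lem:h}
The following hold for all $r>0$.
\begin{itemize}
\item[(i)] $h_\Lambda(r)\le\log[\Z^M:\Lambda]$.
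\item[(ii)] If $r\ge1$ and $16r^2\ge\ln M$, then $K_r^{\Z^M}(\bm 0)\le2$, and hence $h_\Lambda(r)\ge-1$.
\item[(iii)] $K_r^\Lambda(\bm x)\ge\exp(-\|\bm x\|^2/(2r^2))\,K_r^\Lambda(\bm 0)$.
\item[(iv)] $h_\Lambda(2r)-h_\Lambda(r)$ is nonincreasing in $r$.
\end{itemize}
\end{lemma}

\begin{proof}
Poisson summation over the dual lattice $\Lambda^*$ gives
\[
K_r^\Lambda(\bm 0)=[\Z^M:\Lambda]^{-1}\sum_{\bm w\in\Lambda^*}\exp(-2\pi^2r^2\|\bm w\|^2),
\]
which proves (i). Under the hypotheses of (ii), the same formula gives
\[
K_r^{\Lambda}(\bm 0)\le K_r^{\Z^M}(\bm 0)\le\bigl(1+3\exp(-19r^2)\bigr)^M\le\exp(3\exp(-3))<2 .
\]
For (iii), pair $\bm v$ with $-\bm v$ and use $\cosh\ge1$. For (iv), scaling gives $K_r^\Lambda(\bm 0)=2^MK_{2r}^{2\Lambda}(\bm 0)$. Splitting $\Lambda$ into cosets of $2\Lambda$, we obtain
\[
2^{h_\Lambda(r)-h_\Lambda(2r)}=\frac{K^\Lambda_{2r}(\bm 0)}{K^\Lambda_r(\bm 0)}=2^{-M}\sum_{\bm v\in\Lambda/2\Lambda}\frac{K_{2r}^{2\Lambda}(\bm v)}{K_{2r}^{2\Lambda}(\bm 0)} .
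\]
Each summand is nondecreasing in $r$, by Lemma~\ref{lem:harnack} with $\bm x=\bm x'=\bm v$.
\end{proof}

\subsection{Adaptive Adversaries}

Fix $A$'s features, $\bm\theta_0$ and the adversary's coins. A transcript $\tau$ then determines all queries $\bm a_1,\dots,\bm a_Q$, which we pad with zeros to lie in $\Z^M$, and all vectors $\bm\omega_t$. Let $\bm\mu(\bm y,\tau)\in\R^M$ collect the values $\mu_{i,t}$ produced by \eqref{eq:update}, and let $\bm\mu(\bm 0,\tau)$ be the same vector with all labels replaced by zero. Let $\bar{\bm y}\in\{\pm1\}^M$ list the labels in the order of the schedule.

We first show that steering $A$'s model cannot amplify the influence of the labels. The argument is the energy estimate familiar from the analysis of the least-mean-squares filter \cite{hsk}.

\begin{lemma}\label{lem:offset}
There is a matrix $\bm G$ of rank at most $Td_A$, independent of $\tau$, such that
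\[
\bm\mu(\bm y,\tau)=\bm\mu(\bm 0,\tau)+\bm\nu(\bm y),\qquad\bm\nu(\bm y)=\bm G\bm y-2\bar{\bm y},\qquad\|\bm\nu(\bm y)\|\le4\sqrt M .
\]
\end{lemma}

\begin{proof}
Put $\beta=\eta/(4s)$. Let $\bm\xi_t$ be the difference between the models with labels $\bm y$ and with labels $\bm 0$, under the same $\bm\omega_1,\bm\omega_2,\dots$. Then
\[
\bm\xi_0=\bm 0,\qquad\bm\nu_t=\bm X_t^\top\bm\xi_{t-1}-2\bar{\bm y}_t,\qquad\bm\xi_t=\bm\xi_{t-1}-\beta\bm X_t\bm\nu_t .
\]
This recursion is linear in $\bm y$ and does not involve $\tau$. The map $\bm G:\bm y\mapsto(\bm X_t^\top\bm\xi_{t-1})_t$ factors through $\R^{Td_A}$. Since $\|\bm X_t\bm\nu_t\|^2\le s\|\bm\nu_t\|^2$ and $\beta s\le1$,
\[
\|\bm\xi_t\|^2-\|\bm\xi_{t-1}\|^2=-2\beta\langle\bm\nu_t+2\bar{\bm y}_t,\bm\nu_t\rangle+\beta^2\|\bm X_t\bm\nu_t\|^2\le-\beta\|\bm\nu_t\|^2-4\beta\langle\bar{\bm y}_t,\bm\nu_t\rangle .
\]
The left sides sum to $\|\bm\xi_T\|^2\ge0$. Hence $\|\bm\nu\|^2\le4\|\bar{\bm y}\|\|\bm\nu\|$.
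\end{proof}

For an arbitrary $\bm\nu\in\R^M$ and $\sigma'>0$, consider a fictitious run in which $A$ trains with zero labels, and adds the offset $\bm\nu$ and Gaussian noise of standard deviation $\sigma'$ to its values before encoding them. Let $P_{\bm\nu,\sigma'}$ be the law of the transcript. By Lemma~\ref{lem:offset}, $P_{\bm y}=P_{\bm\nu(\bm y),\sigma}$. To each transcript we attach the lattice
\[
\Lambda_\tau=\{\bm v\in\Z^M:\langle\bm a_q,\bm v\rangle\equiv0\pmod N\text{ for all }q\},
\]
whose index in $\Z^M$ is at most $N^Q\le2^R$.

\begin{lemma}\label{lem:inflate}
Let $\sigma>0$, let $b\ge0$ and $k\ge1$ be integers, and put $r_0=2^{-b}S\sigma$ and $h_\tau=h_{\Lambda_\tau}(r_0)$. For all $\tau$ and all $\bm\nu,\bm\nu'\in\R^M$,
\begin{equation}\label{eq:inflate}
P_{\bm\nu,\sigma}(\tau)\le2^{\frac{k}{k+b}(R-h_\tau)+4^{-k}\|\bm\nu-\bm\nu'\|^2/\sigma^2}\,P_{\bm\nu',2^k\sigma}(\tau).
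\end{equation}
Moreover, for all $\sigma'>0$ and $\bm v\in\Lambda_\tau$,
\begin{equation}\label{eq:period}
P_{\bm\nu+2\bm v,\sigma'}(\tau)=P_{\bm\nu,\sigma'}(\tau).
\end{equation}
\end{lemma}

\begin{proof}
Let $C_\tau$ be the set of $\bm p\in\Z^M$ with $\langle\bm a_q,\bm p\rangle\equiv\tau_q\pmod N$ for all $q$. The run with noise vector $\bm z$ produces $\tau$ if and only if
\[
\rnd{S(\bm\mu(\bm 0,\tau)+\bm\nu+\bm z)}\in C_\tau .
\]
This follows by induction on $q$: the query $\bm a_q$, and the coordinates of $\bm\mu(\bm 0,\tau)$ sent before it, depend only on $\tau_1,\dots,\tau_{q-1}$. If $C_\tau$ is empty, all the probabilities vanish. Otherwise $C_\tau=\bm p_\tau+\Lambda_\tau$ for some $\bm p_\tau$, and
\begin{equation}\label{eq:integral}
P_{\bm\nu,\sigma'}(\tau)=\int_{[-\frac12,\frac12)^M}K^{\Lambda_\tau}_{S\sigma'}\bigl(\bm p_\tau+\bm x-S\bm\mu(\bm 0,\tau)-S\bm\nu\bigr)\,d\bm x .
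\end{equation}
Since $2S$ is an integer, this gives \eqref{eq:period}.

Write $h=h_{\Lambda_\tau}$. By Lemma~\ref{lem:h}(iv), the sequence $h(2^ir_0)$, $i\ge0$, is concave. With Lemma~\ref{lem:h}(i), this yields
\[
h(2^kS\sigma)-h(S\sigma)\le\frac{k}{k+b}\bigl(h(2^{k+b}r_0)-h(r_0)\bigr)\le\frac{k}{k+b}(R-h_\tau).
\]
Apply Lemma~\ref{lem:harnack} to the integrand of \eqref{eq:integral}, with $r=S\sigma$ and $r'=2^kS\sigma$. The exponential factor is $\exp\bigl(\|\bm\nu-\bm\nu'\|^2/(2\sigma^2(4^k-1))\bigr)$. Since $2(4^k-1)\ln2\ge4^k$, we obtain \eqref{eq:inflate}.
\end{proof}

Inequality \eqref{eq:inflate} says that doubling the noise costs only about $R/b$ bits, however large $M$ is. We can therefore double it until the labels are drowned.

\begin{theorem}\label{thm:main}
Let $\sigma>0$. Let $j\ge1$ and $b\ge0$ be integers such that $r_0=2^{-b}S\sigma$ satisfies $r_0\ge1$ and $16r_0^2\ge\ln M$. For all features, initializations and schedules, every linear adversary has
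\[
\Leak\le\min\left\{\frac{j}{j+b}(R+1),\ \frac{j}{2j+b}(R+F)\right\}+D,
\]
where
\[
D=\frac{16M}{4^j\sigma^2},\qquad F=\frac{R+1}{b+1}+(j+2)Td_A+\frac{M}{r_0^2}+1 .
\]
\end{theorem}

\begin{proof}
Put $\lambda=j/(j+b)$. We dominate $P_{\bm y}$ in two ways by distributions that do not depend on $\bm y$.

\emph{First domination.} Let $P'=P_{\bm 0,2^j\sigma}$. Lemma~\ref{lem:offset} and \eqref{eq:inflate} with $k=j$ give
\begin{equation}\label{eq:first}
P_{\bm y}(\tau)\le2^{\lambda(R-h_\tau)+D}P'(\tau).
\end{equation}
By Lemma~\ref{lem:h}(ii), $h_\tau\ge-1$. Maximizing over $\bm y$ and summing over $\tau$ proves the first bound.

\emph{Second domination.} The vectors $\bm G\bm y$ lie in a ball of radius $6\sqrt M$ in a subspace of dimension at most $Td_A$. By the usual volume argument, this ball has a $(4\cdot2^{-j}\sqrt M)$-net $\mathcal G$ with
\[
|\mathcal G|\le(1+3\cdot2^j)^{Td_A}\le2^{(j+2)Td_A}.
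\]
Define $P''$ as follows. Draw $\bm g$ uniformly from $\mathcal G$. Independently, draw $\bm v\in\Z^M$ with probability proportional to $\varphi_{r_0}(\bm v)$. Then draw the transcript from $P_{\bm g-2\bm v,2\sigma}$.

Fix $\bm y$ and $\tau$, and let $\bm g_{\bm y}\in\mathcal G$ be nearest to $\bm G\bm y$. By \eqref{eq:inflate} with $k=1$,
\[
P_{\bm y}(\tau)\le2^{\frac{R+1}{b+1}+D}\,P_{\bm g_{\bm y}-2\bar{\bm y},2\sigma}(\tau).
\]
By \eqref{eq:period}, the last probability does not change when $\bar{\bm y}$ is replaced by any element of $\bar{\bm y}+\Lambda_\tau$. By Lemma~\ref{lem:h}(ii) and (iii),
\[
\Pr[\bm v\in\bar{\bm y}+\Lambda_\tau]=\frac{K_{r_0}^{\Lambda_\tau}(\bar{\bm y})}{K_{r_0}^{\Z^M}(\bm 0)}\ge2^{-h_\tau-M/r_0^2-1}.
\]
Keeping only the terms of $P''(\tau)$ with $\bm g=\bm g_{\bm y}$ and $\bm v\in\bar{\bm y}+\Lambda_\tau$, we conclude that
\begin{equation}\label{eq:second}
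P_{\bm y}(\tau)\le2^{h_\tau+F+D}P''(\tau).
\end{equation}

\emph{Combination.} Raise \eqref{eq:first} to the power $1/(1+\lambda)$ and \eqref{eq:second} to the power $\lambda/(1+\lambda)$, and multiply. The term $h_\tau$ cancels:
\[
\max_{\bm y}P_{\bm y}(\tau)\le2^{\frac{\lambda}{1+\lambda}(R+F)+D}\,P'(\tau)^{\frac1{1+\lambda}}P''(\tau)^{\frac{\lambda}{1+\lambda}} .
\]
By H\"older's inequality, the product of the last two factors sums to at most $1$ over $\tau$. Since $\lambda/(1+\lambda)=j/(2j+b)$, the second bound follows.
\end{proof}

\subsection{The Batch-size Threshold}

Theorems~\ref{thm:attack} and~\ref{thm:main} meet when an encoded number has many clean bits and many noisy bits, and a plaintext has room for many numbers.

\begin{corollary}\label{cor:threshold}
Consider a sequence of instances with $n\to\infty$ and arbitrary features, initializations and schedules. Put $\ell=\log(1/\sigma)$ and $s^*=e\,d_B\,\kappa\ell/(\iota+\ell)$. Assume that $0<\ell<\iota$,
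\[
\log(e\log n)=o(\min\{\ell,\iota-\ell\}),\qquad\iota=o(\kappa),
\]
and that either $\ell d_A=o(\kappa d_B)$ or $\ell=o(\iota)$. Fix $\epsilon>0$.
\begin{itemize}
\item[(i)] If $s\le(1-\epsilon)s^*$, an informed linear adversary recovers all labels with probability $1-o(1)$. When $d_A=0$, it needs no side information.
\item[(ii)] Every linear adversary has $\Leak\le(1+o(1))\,ns^*/s+o(n)$. For uniform labels and $s\ge(1+\epsilon)s^*$, it therefore recovers all labels with probability $2^{-\Omega(n)}$. For uniform labels and $s/s^*\to\infty$, its accuracy is at most $\frac12+o(1)$ with probability $1-o(1)$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\psi=\log(e\log n)$. For (i), apply Theorem~\ref{thm:attack} with $\delta=1/n$ and $c=\lfloor\ell-\psi\rfloor$. Its hypothesis holds for large $n$, since $1/S\le\sigma$ and $2^{1-c}\ge2\sigma\log n$. The permitted batch size is $(1-o(1))s^*$.

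For (ii), take $j=\lceil\ell+\psi\rceil$ and $b=\lfloor\iota-3-\ell-\psi\rfloor$. Then $r_0\ge e\log n$, so Theorem~\ref{thm:main} applies for large $n$. Both $D$ and $M/r_0^2$ are $O(n/\log^2n)$. Also $j\sim\ell$ and $b\sim\iota-\ell\to\infty$. If $\ell d_A=o(\kappa d_B)$, then $F=o(R)+o(n)$, and we use the second bound. If $\ell=o(\iota)$, we use the first. In both cases
\[
\Leak\le(1+o(1))\frac{\ell}{\iota+\ell}R+o(n),
\]
and $R\ell/(\iota+\ell)=ns^*/s$. The remaining claims follow from \eqref{eq:guess}.
\end{proof}

\begin{remark}
The condition $\ell d_A=o(\kappa d_B)$ follows from the other assumptions whenever $d_A=O(d_B)$. If it and $\ell=o(\iota)$ both fail, the first bound of Theorem~\ref{thm:main} still locates the threshold within a factor $1+\ell/\iota\le2$.
\end{remark}

\begin{remark}
The corollary also covers one batch of the protocol without noise, if the scores are unknown to $B$, independent of the labels, and i.i.d.\ $\mathcal N(0,\sigma^2)$. The plaintexts then have the same law as in the case $T=1$, $d_A=0$. In this model the threshold for the active attack is $d_B\kappa\ell/(\iota+\ell)$, which exceeds the reach of the attack in \cite{hu} by a factor of about $\iota\ell/(\iota+\ell)$.
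\end{remark}

\section{Countermeasure}\label{sec:defense}

\subsection{Wide Encoding with Low-order Noise}

The leakage grows only logarithmically in $1/\sigma$, and it decreases with $\iota$. Party $A$ should therefore use the widest encoding that honest arithmetic allows, together with a small $\sigma$.

For $\kappa=2048$, one can take $\iota=1920$. Suppose that $B$'s features are encoded as signed 64-bit integers, that $s\le2^{20}$, and that $|\mu_{i,t}+z_{i,t}|\le2^{40}$. An honest gradient coordinate then has magnitude at most $2^{1917+40+63+20}<N/2$, so it does not overflow. The number and size of the ciphertexts, and the scalars by which $B$ multiplies them, are unchanged.

The noise must be sampled to the full precision of \eqref{eq:plain}. If $A$ merely shifts a 64-bit value to the left, then $B$ undoes the shift by multiplying by an inverse power of two modulo the odd number $N$.

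\subsection{Utility and Privacy Guarantees}

\begin{proposition}\label{prop:utility}
Suppose both parties are honest and add independent noise of standard deviation $\sigma$ to their values. Suppose also that the joint feature vectors have norm at most $1$, and disregard rounding. The difference $\bm d_T$ between the final joint models with and without noise satisfies
\[
\mathbb E\|\bm d_T\|^2\le\frac{T\eta^2\sigma^2}{16s}.
\]
\end{proposition}

\begin{proof}
Let $\bm J_t$ be the joint feature matrix of batch $t$, and $\beta=\eta/(4s)$. Then $\bm d_0=\bm 0$ and $\bm d_t=(\bm I-\beta\bm J_t\bm J_t^\top)\bm d_{t-1}-\beta\bm n_t$. Here $\bm n_t$ stacks each party's feature matrix applied to the other party's noise. It is centered and independent of $\bm d_{t-1}$, and $\mathbb E\|\bm n_t\|^2=\sigma^2\|\bm J_t\|_F^2\le s\sigma^2$. The matrix $\bm I-\beta\bm J_t\bm J_t^\top$ has operator norm at most $1$. So each step increases $\mathbb E\|\bm d_t\|^2$ by at most $\beta^2s\sigma^2$.
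\end{proof}

For privacy, take $j=\lceil\log(4\sqrt M/\sigma)\rceil$ in Theorem~\ref{thm:main}, so that $D\le1$, and take $b$ as large as permitted. When $j+b$ is close to $\kappa$, the first bound is about $j$ bits per decryption. This limits the total amount that $B$ learns. It is not differential privacy: at such a small noise level, $B$ can still spend a decryption to learn the label of a chosen record.

\section{Concrete Parameters}\label{sec:numbers}

The figures below are evaluations of the results above with $\kappa=2048$; no experiments are involved.

\paragraph{One Batch without Noise.}
Take $\iota=64$ and uniform scores. The table compares labels recovered per decryption with the bound of Proposition~\ref{prop:uniform} for non-adaptive queries, rounded up. The last three rows use depths $3$, $5$ and $8$ in Lemma~\ref{lem:pack}, and $\ell=4$, $6$ and $9$ in the bound.
\begin{center}
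\begin{tabular}{cccc}
\hline
Score range & Attack of \cite{hu} & Overlapping slots & Upper bound (bits)\\
\hline
$\pm2$ & 31 & no gain & 32\\
$\pm1/4$ & 31 & 93 & 123\\
$\pm1/16$ & 31 & 150 & 179\\
$\pm1/128$ & 31 & 224 & 256\\
\hline
\end{tabular}
\end{center}
Among non-adaptive attacks, that of \cite{hu} is thus nearly optimal when the scores fill the whole range in which the sign reveals the label. It is far from optimal when the scores are small.

\paragraph{A Full Training Run.}
Take $n=2^{20}$, $s=2^{14}$, $e=4$, $d_B=16$ and $\sigma=2^{-12}$, so that $T=256$, $Q=4096$ and $M=2^{22}$. The condition $s\le31d_B=496$ of \cite{hu} fails by a factor of 33. Nevertheless, with $\iota=64$, Theorem~\ref{thm:attack} applies with $c=10$ and $\delta=2^{-10}$. An informed adversary obtains up to 280 labels per decryption and recovers the whole label vector. If $d_A=0$, it needs no side information.

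With $\iota=1920$, Theorem~\ref{thm:main} applies with $j=20$, $b=1905$ and $r_0=1$, and gives
\[
\Leak\le\frac{20}{1925}(2^{23}+1)+2^{10}<88{,}200<0.085\,n .
\]
This is less than 22 bits per decryption. By \eqref{eq:guess}, for uniform labels every linear adversary mislabels more than $33\%$ of the records, except with probability below $2^{-900}$. By Proposition~\ref{prop:utility}, the noise moves the final model by at most $2^{-15}$ in root mean square.

\section{Conclusion}\label{sec:conclusion}

Against linear adversaries, one decryption in HE-based VLR is worth asymptotically $\kappa\ell/(\iota+\ell)$ labels. A non-adaptive attack with overlapping slots reaches this rate, and neither adaptivity nor control over the label party's updates improves on it. The precision of the encoding is therefore a security parameter, and raising it reduces the leakage at almost no cost in utility.

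Two cases remain open. One is the exact constant when $A$ has so many features that $\ell d_A$ is at least comparable to $\kappa d_B$, while $\ell$ is comparable to $\iota$. The other is the threshold for an uninformed adversary when the scores are much larger than the noise. Our upper bound holds there, but need not be attained.

\appendix
\section{Omitted Proof from Section~\ref{sec:bound}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:harnack}]
The argument up to \eqref{eq:diff} is due to Regev and Stephens-Davidowitz \cite{rsd} and is included for completeness. For $t>0$, put
\[
\rho(\bm x)=\sum_{\bm v\in\Lambda}\exp\left(-\frac{\|\bm x+\bm v\|^2}{2t}\right),\qquad
\phi_t(\bm x)=\ln\frac{\rho(\bm x)}{\rho(\bm 0)}=\ln\frac{K^\Lambda_{\sqrt t}(\bm x)}{K^\Lambda_{\sqrt t}(\bm 0)} .
\]
Let $\Psi(\bm x)$ be the vector indexed by the cosets $C\in\Lambda/2\Lambda$, with entries $\sum_{\bm v\in C}\exp(-\|\bm x+\bm v\|^2/(4t))$. The map $(\bm v,\bm v')\mapsto(\bm v+\bm v',\bm v-\bm v')$ is a bijection from $\Lambda^2$ onto the pairs of lattice vectors that are congruent modulo $2\Lambda$. The parallelogram law therefore gives
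\[
\rho(\bm x)\rho(\bm w)=\langle\Psi(\bm x+\bm w),\Psi(\bm x-\bm w)\rangle .
\]
In particular $\|\Psi(\bm x)\|^2=\rho(\bm x)\rho(\bm 0)$. By the Cauchy--Schwarz inequality,
\[
2\phi_t(\bm x)+2\phi_t(\bm w)\le\phi_t(\bm x+\bm w)+\phi_t(\bm x-\bm w).
\]
The function $\phi_t$ is smooth and even, and vanishes at $\bm 0$. Expanding to second order in $\bm w$ gives $\nabla^2\phi_t(\bm x)\succeq\nabla^2\phi_t(\bm 0)$.

The function $K=K^\Lambda_{\sqrt t}$ solves the heat equation, so
\[
\partial_t\ln K=\tfrac12\operatorname{tr}\nabla^2\ln K+\tfrac12\|\nabla\ln K\|^2 .
\]
Subtracting this identity at $\bm 0$ from the identity at $\bm x$, and using the Hessian inequality, we get
\begin{equation}\label{eq:diff}
\partial_t\phi_t(\bm x)\ge\tfrac12\|\nabla\phi_t(\bm x)\|^2 .
\end{equation}

Now let $\bm x_t$ move from $\bm x$ at time $r^2$ to $\bm x'$ at time $r'^2$, with constant velocity $\bm q=(\bm x'-\bm x)/(r'^2-r^2)$. By \eqref{eq:diff},
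\[
\frac{d}{dt}\phi_t(\bm x_t)\ge\tfrac12\|\nabla\phi_t(\bm x_t)\|^2+\langle\nabla\phi_t(\bm x_t),\bm q\rangle\ge-\tfrac12\|\bm q\|^2 .
\]
Integrating over $[r^2,r'^2]$ gives
\[
\phi_{r^2}(\bm x)\le\phi_{r'^2}(\bm x')+\frac{\|\bm x-\bm x'\|^2}{2(r'^2-r^2)},
\]
which is the claim.
\end{proof}

\end{document}
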